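\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=1in,a4paper]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ret}{\mathcal{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\Bx}{\mathcal{B}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Vector Transport-Free Variance Reduction with Few Retractions for Riemannian Optimization: Complexity Analysis and a Matching Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
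\maketitle

\begin{abstract}
We study how many retractions are needed to minimize an average of $n$ functions with Lipschitz gradients over an $m$-dimensional submanifold. To make the expected squared Riemannian gradient at most $\epsilon$, the S-SVRG method of Jiang, Ma, So and Zhang uses $O(n+n^{2/3}/\epsilon)$ component gradients and $O(n^{1/3}+1/\epsilon)$ retractions. Later methods lowered the first count to $O(n+\sqrt n/\epsilon)$, but the second stayed of order $1/\epsilon$. We give a vector transport-free method, valid for a general retraction, which uses $O(n+\sqrt n/\epsilon)$ component gradients and
\[
O\Big(\min_{1\le q\le p} m^{\frac{q-1}{2}}\,\epsilon^{-\frac12-\frac1{2q}}\Big)
\]
retractions when the manifold has $p+1$ bounded derivatives. It evaluates gradients at points close to the manifold, returns a feasible point, and needs no higher smoothness of the objective. For every $p\ge2$ we prove that this retraction count is optimal among randomized methods, up to a constant factor, when $\epsilon^{-\alpha}\le m\le\epsilon^{-1/2+\alpha}$ for a fixed $\alpha>0$. On a fixed smooth compact manifold, a variant needs fewer retractions than any positive power of $1/\epsilon$.
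\end{abstract}

\section{Introduction}
Variance reduction \cite{JZ} is the standard way to lower the number of gradient evaluations in large empirical risk minimization problems. We consider such problems with a manifold constraint:
\begin{equation}\label{prob}
\min_{X\in\R^{d\times r}}\ f(X):=\frac1n\sum_{i=1}^n f_i(X),\quad\text{s.t.}\quad X\in\M,
\end{equation}
where $\M$ is an embedded submanifold of dimension $m$. A basic example is the Stiefel manifold $\{X:X^{\mathsf T}X=I_r\}$.

Jiang, Ma, So and Zhang \cite{JMSZ} measure a method for \eqref{prob} by two numbers: the component gradients it evaluates (IFO-calls) and the retractions it computes (RO-calls). Their main theorem \cite[Theorem 3.7]{JMSZ} concerns the Stiefel manifold and is extended to general manifolds in \cite[Theorem 4.2]{JMSZ}. It says that S-SVRG reaches $\E\|\grad f\|^2\le\epsilon$ with $O(n+n^{2/3}/\epsilon)$ IFO-calls and $O(n^{1/3}+1/\epsilon)$ RO-calls, for a general retraction and without vector transport. In this paper we keep the best IFO count now known and lower the RO count to the order of
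\begin{equation}\label{Qp}
Q_p(m,\epsilon):=\min_{1\le q\le p} m^{\frac{q-1}{2}}\epsilon^{-\frac12-\frac1{2q}}
=\min\Big\{\frac1\epsilon,\ \frac{m^{1/2}}{\epsilon^{3/4}},\ \frac{m}{\epsilon^{2/3}},\ \frac{m^{3/2}}{\epsilon^{5/8}},\ \dots\Big\},
\end{equation}
where $q$ is an integer and $p+1$ is the order of smoothness of $\M$. We also prove a matching lower bound.

\subsection{Related works}
Methods for \eqref{prob} developed after \cite{JMSZ} fall into two groups. Those in the first group retract at every iteration. With the recursive estimator of SARAH \cite{SARAH} and SPIDER \cite{SPIDER}, they reach $O(n+\sqrt n/\epsilon)$ IFO-calls. This was shown with parallel or vector transport in \cite{ZZS,ZYF,HG}, and for composite problems in \cite{WMX,NZ}. Yuan, Sun and Yuan \cite{YSY} obtain the same count on the Stiefel manifold without transport, by keeping the estimator in the ambient space as S-SVRG does. Peng, Tang and Jia \cite{PTJ} prove that this IFO count is minimax optimal in Euclidean space. All of these methods use at least order $1/\epsilon$ retractions; see Table~\ref{tab}.

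The second group consists of infeasible methods, such as the landing method \cite{AVGA} and its analogue for general constraints \cite{STMM}. They replace the retraction by an evaluation of the defining equations of $\M$ and their Jacobian. This is attractive when the equations are explicit and cheap, as on the Stiefel manifold. They still evaluate the geometry at each of at least order $1/\epsilon$ iterates, and they do not apply when $\M$ is given only through a retraction and its tangent spaces. Our lower bound covers their kind of access too.

We borrow several ideas. Counting two oracles separately is the theme of gradient sliding \cite{Lan}. Taking many steps in one chart appears in \cite{LC}, where the retraction is still evaluated at each step. Local polynomial models of a manifold are used in \cite{SAS}. Reusing an expensive derivative, and the resulting square root of the dimension, come from lazy Hessian methods \cite{DCJ,DG}. Nested update periods are used for gradient estimation in \cite{ZXG}. The powers of $\epsilon$ in \eqref{Qp} are those of high-order methods \cite{BGMST,CDHS}. The results of \cite{DCJ,DG,BGMST} require higher derivatives of the objective, which we do not assume to exist.

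\begin{table}[htbp]
\centering\small
\caption{Orders of the oracle counts for reaching $\E\|\grad f\|^2\le\epsilon$}\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
method & transport & gradients taken & IFO-calls & RO-calls\\
\midrule
S-SVRG \cite{JMSZ} & no & on $\M$ & $n+n^{2/3}/\epsilon$ & $n^{1/3}+1/\epsilon$\\
R-SPIDER \cite{ZZS,ZYF} & yes & on $\M$ & $n+\sqrt n/\epsilon$ & $1/\epsilon$\\
iRPMVR \cite{NZ} & yes & on $\M$ & $n+\sqrt n/\epsilon$ & $1/\epsilon$\\
RGR-SPIDER \cite{YSY} & no & on $\M$ & $n+\sqrt n/\epsilon$ & $1/\epsilon$\\
LR-SPIDER (Theorem \ref{thm:upper}) & no & near $\M$ & $n+\sqrt n/\epsilon$ & $Q_p(m,\epsilon)$\\
\midrule
lower bound (Theorem \ref{thm:lower}) & & anywhere & up to $e^{\sqrt m}$ & $Q_p(m,\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}
(i) We propose LR-SPIDER, where LR stands for lazy retraction. It uses $O(n+\sqrt n/\epsilon)$ IFO-calls and $O(Q_p(m,\epsilon))$ RO-calls. The second count is never worse than the known $O(1/\epsilon)$. For $p\ge2$ it is better as soon as $\epsilon\ll m^{-2}$, and its exponent of $1/\epsilon$ tends to $1/2$ as $p$ grows. (ii) We prove that randomized methods need $\Omega(Q_p(m,\epsilon))$ RO-calls when $\epsilon^{-\alpha}\le m\le\epsilon^{-1/2+\alpha}$. Thus the powers of both $m$ and $\epsilon$ in \eqref{Qp} are sharp. (iii) On a fixed smooth compact manifold, which is the setting of \cite[Theorem 3.7]{JMSZ}, we obtain $O(\epsilon^{-\alpha})$ RO-calls for every $\alpha>0$, with a constant that depends on the manifold and on $\alpha$.

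There are two qualifications. First, unlike S-SVRG, our method evaluates $\nabla f_i$ at points within $O(\sqrt\epsilon)$ of $\M$, so we assume the Lipschitz condition on a neighborhood of $\M$, as \cite{NZ,YSY} do. Second, our results count oracle calls in exact arithmetic. We do not claim a smaller number of arithmetic operations on manifolds with cheap explicit formulas.

\subsection{Organization}
Section \ref{sec:pre} states the assumptions and the oracle model. Section \ref{sec:method} presents LR-SPIDER and its complexity. Section \ref{sec:lower} gives the lower bound, which is proved in Appendix \ref{app}. Section \ref{sec:ext} treats fixed compact manifolds, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Frobenius norm and for the induced operator norm of multilinear maps. The tangent space of $\M$ at $X$ is $\T_X$, and $P_X$ is the orthogonal projection onto it. We set $\grad f(X)=P_X\nabla f(X)$. For another metric with $\langle E,E\rangle_X\ge\nu\|E\|^2$, as allowed in \cite{JMSZ}, the Riemannian gradient has Frobenius norm at most $\nu^{-1}\|P_X\nabla f(X)\|$. Our upper bounds therefore carry over after replacing $\epsilon$ by $\nu^2\epsilon$.

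Fix an integer $p\ge1$ and constants $\rho\in(0,1]$, $\kappa\ge1$ and $L_2,L,C,\Delta>0$.

\begin{assumption}\label{as:M}
For each $X\in\M$ there is a $C^{p+1}$ chart $\psi_X:\{u\in\T_X:\|u\|<\rho\}\to\M$ with
\[
\psi_X(0)=X,\qquad P_X(\psi_X(u)-X)=u,\qquad \|\D^j\psi_X(u)\|\le\kappa\quad(1\le j\le p+1),
\]
whose image contains every $Y\in\M$ with $\|Y-X\|<\rho$. The retraction $\Ret(X,\cdot):\T_X\to\M$ satisfies $\|\Ret(X,E)-X-E\|\le L_2\|E\|^2$ for $\|E\|\le\rho$.
\end{assumption}

\begin{assumption}\label{as:f}
Each $f_i$ is differentiable on $\mathcal N=\{Z:\dist(Z,\M)<\rho\}$, and for $Z,Z'\in\mathcal N$,
\[
\frac1n\sum_{i=1}^n\|\nabla f_i(Z)-\nabla f_i(Z')\|^2\le L^2\|Z-Z'\|^2,\qquad \|\nabla f(Z)\|\le C.
\]
The initial point $X^0\in\M$ satisfies $f(X^0)-\inf_\M f\le\Delta$.
\end{assumption}

By the inverse function theorem and compactness, every smooth compact submanifold with a smooth retraction satisfies Assumption \ref{as:M} for every $p$. For the bound on the retraction, see \cite{BAC} and \cite[Proposition 3.1]{JMSZ}. In the compact case $C$ and $\Delta$ also exist automatically.

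\begin{definition}[Oracles]
A point is \emph{visited} if it is $X^0$ or has been returned by an RO-call. An RO-call takes a visited $X$ and $E\in\T_X$ and returns $\Ret(X,E)$. A method knows the tangent spaces at the visited points and has no other access to $\M$. An IFO-call takes $i$ and $Z\in\mathcal N$ and returns $\nabla f_i(Z)$.
\end{definition}

\begin{definition}[\cite{JMSZ}]
A random point $X\in\M$ is a \emph{stochastic $\epsilon$-stationary point} if $\E\|\grad f(X)\|^2\le\epsilon$.
\end{definition}

Let $\psi=\psi_X$ and $Y=\psi(u)$. Differentiating $P_X(\psi(u)-X)=u$ gives
\begin{equation}\label{Dpsi}
\D\psi(u)=(P_X|_{\T_Y})^{-1}.
\end{equation}
So $u$ and $\D\psi(u)$ are known exactly whenever $X$ and $Y$ are visited. The pullback $F=f\circ\psi$ has a $(\kappa^2L+\kappa C)$-Lipschitz gradient. For $E=\grad f(Y)$, \eqref{Dpsi} gives $\|E\|^2=\langle\nabla F(u),P_XE\rangle$, and hence
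\begin{equation}\label{gradF}
\|\grad f(\psi(u))\|\le\|\nabla F(u)\|.
\end{equation}

Both of our bounds use the following length. For $\delta\in(0,1]$ put
\begin{equation}\label{lambda}
\lambda=\max_{1\le q\le p}\delta^{1/q}m^{-(q-1)/2},\qquad\text{so that}\qquad \delta\le\lambda\le\delta^{1/p},\qquad \frac1{\delta\lambda}=Q_p(m,\delta^2).
\end{equation}
From now on $q$ denotes a maximizer. By \eqref{lambda}, $\prod_{j=1}^{q'}(m^{j-1}\lambda)\ge\delta$ for $0\le q'\le p$, with equality at $q'=q$. Comparing $q$ with $q-1$ and $q+1$ gives
\begin{equation}\label{prod}
\prod_{j=1}^q(m^{j-1}\lambda)=\delta,\qquad m^{q-1}\lambda\le1,\qquad m^q\lambda\ge1\ \text{ if }q<p.
\end{equation}

\section{An LR-SPIDER method for problem \eqref{prob}}\label{sec:method}
In this section the constants in $O(\cdot)$ depend only on $p,\rho,\kappa,L_2,L,C,\Delta$.

Normalized gradient descent takes $O(1/\epsilon)$ steps, but its path has length only $O(1/\sqrt\epsilon)$. Along this path it is enough to know the chart and its first derivative to accuracy $\sqrt\epsilon$. We predict them with a polynomial and correct the polynomial only occasionally.

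\subsection{Local information from a general retraction}
Fix a visited $X$ and write $\psi=\psi_X$ and $\sigma=\rho/(8\kappa^2(1+L_2))$. We first show how to reach a prescribed point of the chart.

\begin{lemma}[Steering step]\label{lem:steer}
Suppose $\psi(v)$ is visited, $\|u\|\le2\sigma$ and $\|u-v\|\le\sigma$. One RO-call visits a point $\psi(v^+)$ with $\|v^+-u\|\le\|v-u\|^2/(8\sigma)$.
\end{lemma}
\begin{proof}
Let $Y=\psi(v)$, $E=\D\psi(v)[u-v]$ and $Y^+=\Ret(Y,E)$. We have $\|Y-X\|\le3\kappa\sigma\le3\rho/8$, $\|E\|\le\rho/8$ and $L_2\|E\|\le1$. Hence $\|Y^+-X\|<\rho$, so $Y^+=\psi(v^+)$ with $v^+=P_X(Y^+-X)$. Finally, $v^+-u=P_X(Y^+-Y-E)$ has norm at most $L_2\kappa^2\|u-v\|^2$, and $L_2\kappa^2\le1/(8\sigma)$.
\end{proof}

\begin{lemma}\label{lem:jet}
Suppose $\psi(v)$ is visited, $\|v\|\le\sigma$ and $1\le j\le p$. With at most $(2m)^{j-1}$ RO-calls one can compute $\D^i\psi(v)$, $0\le i\le j$, to any prescribed accuracy.
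\end{lemma}
\begin{proof}
The case $i=0$ is known exactly. Identify $\T_X$ with $\R^m$ by an orthonormal basis. The set $\Lambda$ of nonnegative integer vectors with coordinate sum at most $j-1$ is unisolvent for polynomials of degree at most $j-1$, and $|\Lambda|\le(m+1)^{j-1}$.

For small $t>0$ and each $\omega\in\Lambda$, take one steering step from $v$ toward $v+t\omega$. By \eqref{Dpsi}, this gives the exact value of $\D\psi$ at a known point $v+t\omega_t$ with $\|\omega_t-\omega\|\le tp^2/\sigma$. For small $t$ the nodes $\omega_t$ are still unisolvent, with a uniformly bounded interpolation operator. At these points $\D\psi$ differs from its Taylor polynomial of degree $j-1$ at $v$ by at most a constant times $t^j$. Hence, for $0\le i\le j-1$, the $i$th derivative of the interpolant at $v$ differs from $\D^{i+1}\psi(v)$ by at most $c\,t^{j-i}$, where $c$ depends only on $m,p,\kappa,\sigma$. Choose $t$ small enough. Symmetrizing the resulting tensors does not increase their errors.
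\end{proof}

\subsection{An LR-SPIDER method}
Given $\delta\in(0,1]$, take $\lambda$ and $q$ from \eqref{lambda} and set
\begin{equation}\label{param}
\tau=\sigma\delta/2,\qquad M=\lfloor\lambda/\delta\rfloor,\qquad N=2\lceil\delta^{-2}\rceil,\qquad K=\lceil\sqrt n\,\rceil .
\end{equation}
Algorithm \ref{alg} stores a visited center $X$, a current coordinate $u\in\T_X$, a coordinate $v$ for which $\psi_X(v)$ is visited, and a polynomial model $\pi$ of $\psi_X$ of degree at most $q$. A \emph{refresh of order $j$} corrects the derivatives of $\pi$ up to order $j$. It costs about $m^{j-1}$ RO-calls and is done every $Mm^{j-1}$ iterations, so all orders cost about the same in total. The gradient estimator $G_k$ lives in the ambient space, as in \cite{JMSZ,YSY}, and is not affected by a change of center.

\begin{algorithm}[htbp]
\ca	ion{An LR-SPIDER method for problem \eqref{prob}}\label{alg}
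\begin{algorithmic}[1]
\STATE Set $X=X^0$ and $u=v=0$.
\FOR{$k=0,\dots,N-1$}
\IF{$M$ divides $k$}
\STATE Let $j\le q$ be the largest index for which $Mm^{j-1}$ divides $k$.
\STATE Update $v$ by $p$ steering steps toward $u$.
\STATE If $j=q$, set $X\leftarrow\psi_X(v)$ and then $u\leftarrow0$, $v\leftarrow0$, $\pi\leftarrow0$.
\STATE Estimate $\D^i\psi_X(v)$, $0\le i\le j$, to accuracy $\tau$ by Lemma \ref{lem:jet}.
\STATE Add to $\pi$ the polynomial of degree at most $j$ that makes $\D^i\pi(u)$, $0\le i\le j$, equal to these estimates.
\ENDIF
\STATE Set $u_k=u$, $Z_k=\pi(u_k)$ and $A_k=\D\pi(u_k)$.
\STATE If $K$ divides $k$, set $G_k=\nabla f(Z_k)$. Otherwise draw a batch $\mathsf B$ of $K$ independent uniform indices and set $G_k=G_{k-1}+\frac1K\sum_{i\in\mathsf B}(\nabla f_i(Z_k)-\nabla f_i(Z_{k-1}))$.
\STATE Set $g_k=A_k^*G_k$ and $u\leftarrow u_k^+:=u_k-\tau g_k/\|g_k\|$, where $0/0=0$.
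\ENDFOR
\STATE Draw $k^*$ uniformly from the $N/2$ indices with smallest $\|g_k\|$.
\STATE Restore $X$ and $v$ from iteration $k^*$ and update $v$ by $p$ steering steps toward $u_{k^*}$.
\RETURN the visited point $X_{\rm out}=\psi_X(v)$.
\end{algorithmic}
\end{algorithm}

Let $\psi_k$ be the chart in use when $u_k$ is defined. Put $X_k=\psi_k(u_k)$ for $k<N$ and $X_N=\psi_{N-1}(u_{N-1}^+)$. These points lie on $\M$, but most of them are never computed. The next lemma shows that the errors of the different orders multiply.

\begin{lemma}\label{lem:model}
On every run, $\|u_k\|\le\sigma$ and
\begin{equation}\label{model}
\|Z_k-X_k\|+\|A_k-\D\psi_k(u_k)\|=O(\delta),\qquad \|X_{k+1}-\psi_k(u_k^+)\|=O(\delta^2).
\end{equation}
Moreover, $X_{\rm out}=\psi_{k^*}(v)$ with $\|v-u_{k^*}\|=O(\delta^2)$.
\end{lemma}
\begin{proof}
Between consecutive refreshes of order at least $j$, the coordinate $u$ travels a distance of at most $s_j:=Mm^{j-1}\tau\le\frac\sigma2m^{j-1}\lambda$. By \eqref{prod},
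\[
s_1\le\dots\le s_q\le\sigma/2,\qquad s_1\cdots s_q\le\tau .
\]
In particular $\|u\|\le\sigma/2$ at all times.

We claim that every round of $p$ steering steps ends within $\tau\delta$ of its target. If the previous round did so, the present one starts within $s_1+\tau\delta\le\sigma\lambda$ of its target. By Lemma \ref{lem:steer} it ends within $\sigma\lambda^{2^p}/8\le\sigma\delta^2/8\le\tau\delta$, because $\lambda\le\delta^{1/p}$ and $2^p\ge2p$. The claim follows by induction. It gives the assertion about $X_{\rm out}$. It also gives the second bound in \eqref{model}, since $X_{k+1}=\psi_k(u_k^+)$ unless the center changes.

Now let $u$ move continuously along its polygonal path, and let $\eta_i$ be the supremum of $\|\D^i(\psi_X-\pi)(u)\|$ over the run. Since $\deg\pi\le q$, we have $\eta_{q+1}\le\kappa$. A refresh of order less than $i$ does not change $\D^i\pi$. A refresh of order at least $i$ leaves $\|\D^i(\psi_X-\pi)(u)\|\le\tau+\kappa\tau\delta\le2\kappa\tau$. In between, $\D^i(\psi_X-\pi)(u)$ changes by at most $\eta_{i+1}$ per unit length. Therefore
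\[
\eta_i\le2\kappa\tau+s_i\eta_{i+1}\quad(1\le i\le q),\qquad \eta_0\le2\kappa\tau+s_1\eta_1 .
\]
This yields $\eta_1\le2q\kappa\tau+\kappa s_1\cdots s_q\le(2q+1)\kappa\tau$ and $\eta_0\le(2q+3)\kappa\tau$.
\end{proof}

\subsection{Complexity of LR-SPIDER}
The analysis of the stochastic part uses the model only through the conclusions of Lemma \ref{lem:model}.

\begin{lemma}\label{lem:descent}
For $\delta$ below a positive constant, all $Z_k$ lie in $\mathcal N$ and $\E\|\grad f(X_{\rm out})\|^2=O(\delta^2)$.
\end{lemma}
\begin{proof}
By \eqref{model}, $Z_k\in\mathcal N$ for small $\delta$, and $\|Z_k-Z_{k-1}\|=O(\delta)$. The point $Z_k$ is fixed before the batch of iteration $k$ is drawn. So $G_k-\nabla f(Z_k)$ is a sum of fewer than $K$ martingale differences, each with second moment $O(\delta^2/K)$ by Assumption \ref{as:f}. Hence $\E\|G_k-\nabla f(Z_k)\|^2=O(\delta^2)$.

Let $F_k=f\circ\psi_k$ and $w_k=\|g_k-\nabla F_k(u_k)\|$. Since $\nabla F_k(u_k)=\D\psi_k(u_k)^*\nabla f(X_k)$,
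\[
w_k\le\|A_k\|\,\|G_k-\nabla f(Z_k)\|+C\|A_k-\D\psi_k(u_k)\|+\kappa L\|Z_k-X_k\|.
\]
Thus $\E w_k^2=O(\delta^2)$. The Lipschitz continuity of $\nabla F_k$ and the second bound in \eqref{model} give
\[
f(X_{k+1})\le F_k(u_k^+)+O(\delta^2)\le f(X_k)-\tau\|g_k\|+\tau w_k+O(\delta^2).
\]
Sum over $k$ and divide by $N\tau\ge\sigma/\delta$. At least $N/2$ of the numbers $\|g_k\|$ are as large as $\|g_{k^*}\|$, so
\[
\frac12\|g_{k^*}\|\le\frac1N\sum_k\|g_k\|\le\frac1N\sum_kw_k+O(\delta).
\]
By Jensen's inequality, $\E\|g_{k^*}\|^2=O(\delta^2)$. Also $\E w_{k^*}^2\le\frac2N\sum_k\E w_k^2=O(\delta^2)$. Finally, \eqref{gradF} and Lemma \ref{lem:model} give $\|\grad f(X_{\rm out})\|\le\|g_{k^*}\|+w_{k^*}+O(\delta^2)$.
\end{proof}

\begin{theorem}\label{thm:upper}
Suppose Assumptions \ref{as:M} and \ref{as:f} hold, and let $0<\epsilon\le1$. For a sufficiently small constant $c>0$, Algorithm \ref{alg} with $\delta=c\sqrt\epsilon$ returns a stochastic $\epsilon$-stationary point of \eqref{prob}. On every run it makes
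\[
O\Big(n+\frac{\sqrt n}{\epsilon}\Big)\ \text{IFO-calls}\qquad\text{and}\qquad O\Big(\min_{1\le q\le p}m^{\frac{q-1}2}\epsilon^{-\frac12-\frac1{2q}}\Big)\ \text{RO-calls}.
\]
All constants depend only on $p,\rho,\kappa,L_2,L,C,\Delta$.
\end{theorem}
\begin{proof}
Stationarity follows from Lemma \ref{lem:descent}. The number of IFO-calls is at most $n\lceil N/K\rceil+2KN=O(n+\sqrt n/\epsilon)$. By \eqref{prod}, $Mm^{j-1}\le1/\delta\le N$ for $j\le q$. So there are at most $2N/(Mm^{j-1})$ refreshes of order $j$, and each costs at most $p+(2m)^{j-1}$ RO-calls. The output costs $p$ more. Since $M\ge\lambda/(2\delta)$, the total is $O(N/M)=O(1/(\delta\lambda))=O(Q_p(m,\epsilon))$.
\end{proof}

\section{A matching lower bound}\label{sec:lower}
We now show that the RO count of Theorem \ref{thm:upper} cannot be improved, even with far more IFO-calls. The proof is in Appendix \ref{app}.

\begin{theorem}\label{thm:lower}
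Fix $p\ge2$ and $\alpha\in(0,1/4)$. There is $c=c(p,\alpha)>0$ with the following property. Let $n\ge1$, $0<\epsilon\le c$ and $\epsilon^{-\alpha}\le m\le\epsilon^{-1/2+\alpha}$. Consider a randomized method that makes at most $e^{\sqrt m}$ IFO-calls and at most $c\,Q_p(m,\epsilon)$ RO-calls. Then there are a hypersurface $\M\subset\R^{m+1}$, a retraction, and functions $f_1=\dots=f_n$ satisfying Assumptions \ref{as:M} and \ref{as:f} with $\rho=L_2=L=\Delta=1$ and $\kappa=C=2$, for which the method does not return a stochastic $\epsilon$-stationary point.

This remains true if IFO-calls may be made anywhere and also return function values, and if each RO-call is replaced by an evaluation, at an arbitrary point, of a defining function of $\M$ and its gradient.
\end{theorem}

The hard objective poses about $Q_p(m,\epsilon)$ questions, one after another. Each asks for the tangent space of $\M$ at one location, to accuracy about $\sqrt\epsilon$. Together the answers form a Gaussian vector, and one RO-call supplies only a constant number of answers' worth of information. There can be many more questions than dimensions. We therefore enforce their order with a counter whose digits reuse their coordinates.

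\begin{remark}
Adding coordinates on which nothing depends extends the theorem to all $m>\epsilon^{-1/2+\alpha}$, with the bound $\Omega(\epsilon^{-1+\alpha/2})$ for methods that make polynomially many IFO-calls in $1/\epsilon$. Since $\alpha$ is arbitrary, no bound with an exponent of $1/\epsilon$ below $1$ can be independent of the dimension.
\end{remark}

\section{Extensions}\label{sec:ext}
The manifolds in Theorem \ref{thm:lower} are noncompact, and their dimension grows with $1/\epsilon$. On one fixed compact manifold a long path must return close to places it has already been. Storing the models then saves further retractions.

\begin{theorem}\label{thm:compact}
Let $\M$ be a smooth compact submanifold with a smooth retraction, and let Assumption \ref{as:f} hold. For every $\alpha>0$, a stochastic $\epsilon$-stationary point can be found with $O(n+\sqrt n/\epsilon)$ IFO-calls and $O(\epsilon^{-\alpha})$ RO-calls. The constants may now also depend on $\M$ and $\alpha$.
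\end{theorem}
\begin{proof}
Take an integer $p\ge\max\{2,m/\alpha\}$, let $\delta=c\sqrt\epsilon$ with $c$ small, and put $s=\delta^{2/p}$. Keep a list of visited centers $Y$, starting with $X^0$. For each one, use Lemma \ref{lem:jet} to compute the Taylor coefficients of $\psi_Y$ at $0$ up to order $p$, to accuracy $\delta^2$. The resulting polynomial $\pi_Y$ matches $\psi_Y$ and $\D\psi_Y$ up to $O(\delta^2)$ for $\|u\|\le2s$.

Run the gradient steps of Algorithm \ref{alg} with these models. After a step to $u^+$ in the chart of $Y$, let $Z=\pi_Y(u^+)$. If a listed $Y'$ has $\|Z-Y'\|\le s$, continue in the chart of $Y'$ from $u=P_{Y'}(Z-Y')$. Otherwise take $p$ steering steps from $0$ toward $u^+$, add the point reached to the list, and continue in its chart from $u=0$.

In both cases $\|u\|\le s$, and the new point of $\M$ is within $O(\delta^2)$ of $\psi_Y(u^+)$. The output is obtained by $p$ steering steps from the center used at iteration $k^*$. So the conclusions of Lemma \ref{lem:model} hold, and Lemma \ref{lem:descent} applies. The centers are $(s/2)$-separated, so there are $O(s^{-m})=O(\epsilon^{-m/p})$ of them. Each costs $O(1)$ RO-calls.
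\end{proof}

\section{Conclusions}\label{sec:con}
For finite sums on a manifold, the number of retractions can be made much smaller than the number of iterations, without increasing the order of the gradient count. Under bounded geometry of order $p+1$, the right number is $Q_p(m,\epsilon)$ throughout the range of Theorem \ref{thm:lower}. We leave open the sharp count when $m$ is smaller than every power of $1/\epsilon$, and the design of a numerically stable implementation. No numerical experiments were carried out.

\appendix
\section{Proof of Theorem \ref{thm:lower}}\label{app}
We construct random functions $g,h$ on $\R^m$. Up to a constant factor, $\M$ will be the graph of $h$, and the objective on $\M$ will be $g+h$. IFO-calls see only $g$, and RO-calls see only $h$.

Constants depend only on $p$ and $\alpha$. The number $\theta>0$ is a sufficiently small constant, and the constant hidden in $O(\theta)$ does not depend on $\theta$. After fixing $\theta$ we let $\delta\to0$, subject to
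\begin{equation}\label{range}
\delta^{-\alpha}\le m\le\delta^{-1+\alpha}.
\end{equation}
Let $\lambda$ be given by \eqref{lambda}, and set
\[
I=\lceil40/\alpha\rceil,\quad J=pI,\quad m_0=\Big\lfloor\frac m{J+p+1}\Big\rfloor,\quad \bar B=\delta^{-2/I},\quad\gamma=\bar B^{-2}.
\]
Since $\lambda\ge\sqrt{\delta/m}\ge\delta^{1-\alpha/2}$, we have
\begin{equation}\label{slack}
\bar B\le m^{1/20},\qquad \delta\bar B^2=o(\lambda).
\end{equation}
Fix a smooth nonincreasing function $\chi$ that equals $1$ on $[0,1/8]$ and $0$ on $[1/4,\infty)$, and put $\beta(z)=\chi(\|z\|)$. The derivatives of $\beta$ are bounded independently of the dimension.

\subsection{One digit of the counter}
Each digit is a smoothed maximum of affine functions with hidden random directions. This kind of hiding goes back to \cite{Nem}, and local smoothing to \cite{GN}. Clipping the argument and adding a quadratic term follows \cite{CDHS}.

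Let $a_1,\dots,a_B\in\R^{m_0}$ be orthonormal, with $B\le\bar B$. Put $b_0=0$ and $b_i=a_1+\dots+a_i$, and define
\[
\phi(z)=\max_{0\le i\le B}\{\langle b_i,z\rangle-i\gamma\},\qquad \Phi(z)=\min_{z'}\{\phi(z')+\|z-z'\|^2\}.
\]
The Moreau envelope $\Phi$ has a $2$-Lipschitz gradient. The vector $G=\nabla\Phi(z)$ is characterized by $G\in\partial\phi(z-G/2)$. Also $\|G\|\le\sqrt B$ and $0\le\Phi(z)\le\sqrt B\|z\|$. Let $\phi^{\le i}$ and $\Phi^{\le i}$ be defined in the same way from the indices $0,\dots,i$ only.

\begin{lemma}\label{lem:digit}
Let $G=\nabla\Phi(z)$.
\begin{enumerate}
\item[(i)] If $\|z-G\|\le1/100$, then $\|z-b_i\|\le1/8$ for some $i$. If this $i$ is less than $B$, then $\langle a_{i+1},z-G\rangle\le\gamma$.
\item[(ii)] If $\|z-b_B\|\le1/4$, then $G=b_B$.
\item[(iii)] If $\langle a_l,z\rangle<\gamma$ for all $l>i$, then near $z$ we have $\Phi=\Phi^{\le i}$ and $\beta(\cdot-b_l)=0$ for all $l>i$.
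\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $z'=z-G/2$. Write $G$ as a convex combination of the $b_l$ that attain the maximum in $\phi(z')$, and let $i$ be the least such index. Then $e=G-b_i$ is orthogonal to $b_i$. Since the maximizing pieces tie, $\langle e,z'\rangle\le B\gamma\le10^{-4}$. Using $z'=G/2+(z-G)$, we get $\|e\|^2/2\le\|e\|/100+10^{-4}$. So $\|e\|<0.03$ and $\|z-b_i\|<0.04$. If $i<B$, maximality gives $\langle a_{i+1},z'\rangle\le\gamma$. As $\langle a_{i+1},G\rangle\ge0$, the second claim follows.

(ii) The point $z'=z-b_B/2$ has $\langle a_l,z'\rangle\ge1/4>\gamma$ for all $l$. Hence $b_B\in\partial\phi(z')$.

(iii) The minimizer $z'$ for $\Phi^{\le i}(z)$ differs from $z$ by a combination of $a_1,\dots,a_i$. So $\langle a_l,z'\rangle<\gamma$ for $l>i$, and $\phi(z')=\phi^{\le i}(z')$. Since $\phi\ge\phi^{\le i}$, this gives $\Phi(z)=\Phi^{\le i}(z)$. Also $\|z-b_l\|>1-\gamma$ for $l>i$. The hypothesis is an open condition.
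\end{proof}

\subsection{The hard instance}
\paragraph{Scales.}
Let $\bar s_l=\min\{m^{l-1}\lambda,1\}$ for $1\le l\le p$, and $\bar s_{p+1}=1/\delta$. By \eqref{prod}, $\bar s_1\cdots\bar s_p=\delta$. For $l\le p$, let $k_l$ be the largest $I$th power of a positive integer that does not exceed $\max\{1,(m_0/m)\bar s_{l+1}/\bar s_l\}$. Then $k_l\le\bar s_{l+1}/\bar s_l\le\delta^{-2}$ and $k_l\asymp\bar s_{l+1}/\bar s_l$. Also $k_l\le m_0$ for $l<p$. With $r_l=\lambda k_1\cdots k_{l-1}$ and $V=k_1\cdots k_p$, it follows that
\begin{equation}\label{scales}
\lambda=r_1\le\dots\le r_p\le1,\qquad r_1\cdots r_p\asymp\delta,\qquad V\asymp\frac1{\delta\lambda}.
\end{equation}
The constants here do not depend on $\theta$.

\paragraph{The tree.}
Take an ordered tree with its root at height $J$ and its leaves at height $0$. Write $|w|$ for the height of a node $w$. A node $w$ at height $j$, with $(l-1)I<j\le lI$, has $B_j=k_l^{1/I}\le\bar B$ children $w0,\dots,w(B_j-1)$.

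Each node at height $lI$ thus has $k_l$ descendants at height $(l-1)I$. Number these from $1$ to $k_l$, and let $i(w)$ be the number of $w$. We identify each of the $V$ leaves with the tuple $(i_1,\dots,i_p)$ of the numbers at heights $0,I,\dots,(p-1)I$ on its path to the root. Put $\ell_j=\theta^{-j}B_1\cdots B_{j-1}\lambda$. Then
\begin{equation}\label{sep}
r_1=\theta\ell_1,\qquad\ell_jB_j=\theta\ell_{j+1},\qquad r_l\le\theta\ell_j\ \text{ if }j>(l-1)I .
\end{equation}

\paragraph{Coordinates.}
We write $u\in\R^m$ as
\[
u=(r_1y,\ r_1x_1,\dots,r_px_p,\ \ell_1z_1,\dots,\ell_Jz_J),
\]
ignoring the leftover coordinates. The vectors $y,x_l,z_j\in\R^{m_0}$ are called \emph{registers}, and the factor in front of each is its \emph{scale}. The $z_j$ are the digits of the counter, the $x_l$ specify a question, and $y$ holds its answer.

For $l<p$, let $e_{l,1},\dots,e_{l,k_l}$ be standard basis vectors. Let $e_{p,1},\dots,e_{p,k_p}$ be fixed unit vectors at mutual distance at least $1$. They exist because $k_p\le\delta^{-2}=e^{o(m_0)}$.

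\paragraph{Random data.}
The following objects are all independent. Each internal node $w$ at height $j$ gets a uniformly random orthonormal frame $a_{w,1},\dots,a_{w,B_j}$. This frame defines $b_{w,i}$ and $\Phi_w$ as above. Each leaf $w$ gets vectors $\xi_w,\zeta_w\in\R^{m_0}$ with independent $N(0,1/m_0)$ entries. Put $t_w=\xi_w+\zeta_w/32$. For $i\le k_p$ define the multilinear map
\[
\mathcal T_i[x_1,\dots,x_{p-1}]=\sum_{i_1,\dots,i_{p-1}}\ \prod_{l<p}\langle e_{l,i_l},x_l\rangle\ \xi_{(i_1,\dots,i_{p-1},i)} .
\]
For a large enough constant $R=R(p)\ge1$, the event
\[
\mathcal E:\qquad\|\mathcal T_i\|\le R\ \text{ for all }i,\qquad\|t_w-\xi_w\|\le1/16\ \text{ for all leaves }w
\]
has probability $1-o(1)$. Indeed, $\|\mathcal T_i\|$ is at most twice the maximum of $|\langle\mathcal T_i[x_1,\dots,x_{p-1}],y\rangle|$ over $\frac1{2p}$-nets of the unit sphere. This is a maximum over at most $(4p+1)^{pm_0}$ centered Gaussian variables of variance at most $1/m_0$. So each of the polynomially many conditions in $\mathcal E$ fails with probability $e^{-\Omega(m_0)}$.

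\paragraph{The functions.}
The gate $\Gamma_w$ says that the counter is at $w$, and the gate $H_w$ says that $w$ is finished. Set $\Gamma_{\rm root}=1$. For $|w|=j\ge1$ and $0\le i<B_j$, set
\[
\Gamma_{wi}=\Gamma_w\,\beta(z_j-b_{w,i}),\qquad H_w=\beta(z_j-b_{w,B_j}).
\]
For a leaf $w$, set $H_w=\beta(y-t_w)$. The gates $\Gamma_w$ at a given height have disjoint closed supports. Define
\begin{align*}
U(u)={}&\frac{\theta r_1}2\|y\|^2+\sum_{l=1}^pr_l\Big[\frac12\|x_l\|^2-\sum_{|w|=(l-1)I}\Gamma_w\langle e_{l,i(w)},x_l\rangle\Big]\\
&+\sum_{j=1}^J\ell_j\Big[\frac12\|z_j\|^2-\sum_{|w|=j}\Gamma_w\Phi_w(z_j)-\theta\sum_{|w|=j}\sum_{i=0}^{B_j-1}\Gamma_{wi}H_{wi}\big(1+\langle a_{w,i+1},z_j\rangle\big)\Big].
\end{align*}
We call the term containing $H_{wi}$ the \emph{carry term} of $wi$. On its support, $1+\langle a_{w,i+1},z_j\rangle$ lies in $[3/4,5/4]$.

Let $\Bx$ be the set of $u$ with $\|y\|\le2^pR$, all $\|x_l\|\le2$ and all $\|z_j\|\le2\sqrt{B_j}$. Obtain $\hat u$ from $u$ by replacing each register $z$, whose radius in $\Bx$ is $\varrho$, by $\hat z=\beta(z/(16\varrho))z$. Then $\hat u\in4\Bx$ always, and $\hat u=u$ on $2\Bx$. Let $W(u)$ equal $t^2/2$ for $t\le1$ and $t-1/2$ otherwise, where $t=\dist(u,\Bx)$. Its gradient is $1$-Lipschitz and has norm $\min\{t,1\}$. Finally, set
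\begin{align*}
g(u)&=\delta U(\hat u)+W(u),\\
h(u)&=-\delta\theta r_1\,\beta\Big(\frac{\bar u}{2^{p+4}pRr_p}\Big)\sum_{i=1}^{k_p}\beta(x_p-e_{p,i})\,\big\langle\mathcal T_i[x_1,\dots,x_{p-1}],y\big\rangle,
\end{align*}
where $\bar u=(r_1y,r_1x_1,\dots,r_{p-1}x_{p-1})$. The first factor $\beta$ in $h$ equals $1$ on $2\Bx$.

\subsection{Smoothness and stationary points}
\begin{lemma}\label{lem:reg}
On $\mathcal E$, the following hold.
\begin{enumerate}
\item[(i)] The function $u\mapsto\delta U(\hat u)$ is $O(1)$. Its gradient has norm $o(\lambda)$ and Lipschitz constant $o(1)$.
\item[(ii)] $\|\D^jh\|=O(\theta)$ on $\R^m$ for $0\le j\le p+1$, and $\|\nabla h\|=O(\delta)$ on $\Bx$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Near any point only $O(1)$ summands are nonzero, because gates at the same height have disjoint supports. Each summand has size $O(\delta\ell_JB_J)=O(\delta\lambda V)=O(1)$.

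Each summand also has the form $\delta\ell\Psi$, where $\ell$ is one of the scales and $\Psi$ is a function of the registers whose gradient has norm and Lipschitz constant $O(\bar B)$. Let $\ell'\ge\lambda$ be the least scale of a register on which $\Psi$ depends. By \eqref{sep}, $\ell/\ell'=O(\bar B)$. Here $\ell'<\ell$ occurs only for carry terms. So as a function of $u$, the summand has gradient $O(\delta\bar B^2)$, with Lipschitz constant $O(\delta\bar B^2/\lambda)$. Now use \eqref{slack}.

(ii) By multilinearity,
\[
h(u)=\frac{\theta\delta}{r_1\cdots r_p}\,r_p^{p+1}\,\tilde h(\bar u/r_p,\,x_p).
\]
Here $\tilde h$ is a sum of disjointly supported terms, each a product of two fixed bumps and a $p$-linear form of norm at most $R$. Its derivatives up to order $p+1$ are bounded independently of $\theta$. By \eqref{scales}, $\|\D^jh\|=O(\theta)\,r_p^{p+1-j}=O(\theta)$. On $\Bx$, the function $h$ is $\delta\theta r_1$ times a function of the registers with bounded gradient, and all scales are at least $r_1$. This gives the last claim.
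\end{proof}

\begin{lemma}\label{lem:stat}
On $\mathcal E$, if $\|\nabla(g+h)(u)\|\le\theta^2\delta$, then $u\in\Bx$ and $H_{\rm root}(u)=1$.
\end{lemma}
\begin{proof}
We first show that $u\in2\Bx$. Let $t=\min\{\dist(u,\Bx),1\}$. By Lemma \ref{lem:reg}(ii), $\|\nabla h(u)\|\le O(\delta)+O(\theta)t$. With Lemma \ref{lem:reg}(i) and $\|\nabla W(u)\|=t$, this gives $\|\nabla(g+h)(u)\|\ge t/2-o(\lambda)$. Outside $2\Bx$ we have $t\ge\lambda$, which contradicts the hypothesis.

So $\hat u=u$. Call the component of $\delta^{-1}\nabla(g+h)(u)$ belonging to a register its \emph{residual}. It is the partial gradient of $U+(h+W)/\delta$ in that register, divided by the scale. Every residual has norm at most $\theta^2$. The function $h$ contributes $O(\theta)$ to the residual of $x_l$ and nothing to that of $z_j$. The function $W$ contributes a nonnegative multiple of the register.

Next we show that $u\in\Bx$, by excluding three cases.
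\begin{itemize}
\item If $\|z_j\|>2\sqrt{B_j}$, all bumps in $z_j$ vanish, and the radial part of its residual is at least $\sqrt{B_j}$.
\item If $\|x_l\|>2$, the radial part of its residual is at least $1-O(\theta)$.
\item If all $\|x_l\|\le2$ and $\|y\|>2^pR$, all leaf gates $H_w$ vanish, because $\|t_w\|\le R+1/16$. The radial part of the residual of $y$ is then at least $\theta2^{p-1}R$.
\end{itemize}
Each of these lower bounds exceeds $\theta^2$. Thus $u\in\Bx$ and $\nabla W(u)=0$.

Finally, we prove by induction on $|w|$ that $\Gamma_w(u)=1$ implies $H_w(u)=1$. Since $\Gamma_{\rm root}=1$, this finishes the proof.

Let $w=(i_1,\dots,i_p)$ be a leaf with $\Gamma_w=1$. Then $\Gamma=1$ at all its ancestors too. The residual of $x_l$ is $x_l-e_{l,i_l}+O(\theta)$, so $\|x_l-e_{l,i_l}\|=O(\theta)$. Hence $\beta(x_p-e_{p,i_p})=1$ and $\mathcal T_{i_p}[x_1,\dots,x_{p-1}]=\xi_w+O(\theta)$. Since $\chi'\le0$, the carry term of $w$ contributes a nonnegative multiple of $y-t_w$ to the residual of $y$. This residual is therefore
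\[
\theta\big[y-\xi_w+\mu(y-t_w)+O(\theta)\big],\qquad\mu\ge0 .
\]
It follows that $(1+\mu)\|y-t_w\|\le1/16+O(\theta)\le1/8$, and $H_w=1$.

Now let $|w|=j\ge1$ and $\Gamma_w=1$. We drop the subscripts $w$ and $j$ from $a,b,z,B$, and put $G=\nabla\Phi_w(z)$. The residual of $z$ has the form
\[
z-G+\mu(z-b_B)+e .
\]
The term with $\mu\ge0$ comes from the carry term of $w$. We may take $\mu=0$ unless $1/8<\|z-b_B\|<1/4$. The vector $e$ collects the contributions of the carry terms of the children of $w$, and of all terms of smaller scale, which depend on $z$ through their gates. By \eqref{sep} and the bound $\Phi_{w'}=O(B_{|w'|})$ on $\Bx$, we have $\|e\|=O(\theta)$.

If $\mu>0$, Lemma \ref{lem:digit}(ii) gives $(1+\mu)\|z-b_B\|=O(\theta)$, a contradiction. So $\mu=0$ and $\|z-G\|=O(\theta)$. Lemma \ref{lem:digit}(i) gives an $i$ with $\|z-b_i\|\le1/8$.

Suppose $i<B$. Then $\Gamma_{wi}=1$, and $H_{wi}=1$ by the induction hypothesis. The bumps $\beta(\cdot-b_l)$ all have zero gradient at $z$, so $e=-\theta a_{i+1}$ exactly. Hence $\langle a_{i+1},z-G\rangle\ge\theta-\theta^2>\gamma$, contrary to Lemma \ref{lem:digit}(i). Therefore $i=B$ and $H_w=1$.
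\end{proof}

\subsection{The information bound}
\begin{lemma}\label{lem:info}
Suppose a randomized method evaluates $(g,\nabla g)$ at most $e^{\sqrt m}$ times and $(h,\nabla h)$ fewer than $m_0V/(11(m+1))$ times. Then, with probability $1-o(1)$, its output $u$ satisfies $H_{\rm root}(\hat u)=0$.
\end{lemma}
\begin{proof}
We compare the real run with a simulated run that proceeds in phases. Number the leaves $1,\dots,V$ from left to right. In phase $v$, the \emph{revealed} data are $t_1,\dots,t_{v-1}$ and every $a_{w,i+1}$ for which all leaves under $wi$ precede $v$. Call $u$ \emph{safe} in phase $v$ if
\[
\|\hat y-t_v\|>1/4\qquad\text{and}\qquad\langle a_{w,i},\hat z_{|w|}\rangle<\gamma
\]
for every proper ancestor $w$ of $v$ and every unrevealed $a_{w,i}$.

By Lemma \ref{lem:digit}(iii), the following hold near a safe point, with all functions evaluated at $\hat u$.
\begin{itemize}
\item $\Gamma_w=0$ for every node to the right of the path from the root to $v$.
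\item $H_w=0$ for every node on this path, including the root and $v$.
\item For each internal node $w$ on the path, $\Phi_w$ equals its truncation to the revealed vectors.
\end{itemize}
Making these substitutions in $g$ gives a function $g^v$ that depends only on revealed data. It agrees with $g$ near safe points.

An evaluation of $(h,\nabla h)$ returns $m+1$ linear functionals of $\xi=(\xi_1,\dots,\xi_V)$, whose coefficients depend only on the query. Let $S\subset\R^{m_0V}$ be the span of the coefficient vectors used so far. For a fixed subspace $S$, let $\Sigma_v(S)$ be the covariance of $\sqrt{m_0}\,t_v$ given $P_S\xi$ and $t_1,\dots,t_{v-1}$. This is a deterministic matrix. It decreases as $S$ grows, and its eigenvalues are at most $1+2^{-10}$.

The simulation starts in phase $1$. It answers $h$-queries truthfully and answers $g$-queries with $g^v$. Whenever $\tr\Sigma_v(S)\le m_0/2$, it advances to phase $v+1$, repeatedly if necessary.

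\emph{The simulation never leaves phase $V$.} Given $P_S\xi$, the covariance of $\sqrt{m_0}\,(t_1,\dots,t_V)$ is $P_{S^\perp}+2^{-10}\,\mathrm{Id}$. Factoring its determinant into Schur complements gives
\[
\prod_{v=1}^V\det\Sigma_v(S)=(1+2^{-10})^{m_0V}\,1025^{-\dim S}.
\]
Suppose $A$ advances have occurred. By monotonicity and the arithmetic--geometric mean inequality, each of the first $A$ factors is at most $2^{-m_0}$. The others are at most $(1+2^{-10})^{m_0}$. Since $1025<2^{11}$, we get $m_0A\le11\dim S<m_0V$.

\emph{All $g$-queries and the output are safe with probability $1-o(1)$.} Condition on the method's random seed and on the simulated history, including the revealed data. Each observation was selected as a function of the earlier ones. Consequently each unrevealed frame vector is uniform on the unit sphere orthogonal to the revealed part of its frame. For the same reason, $t_v$ is Gaussian with covariance $\Sigma/m_0$, where $\Sigma=\Sigma_v(S)$ and $\tr\Sigma>m_0/2$.

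The next query is fixed under this conditioning, and $\|\hat z_j\|\le8\sqrt{\bar B}$. By the spherical cap bound and \eqref{slack}, each of the at most $J\bar B$ frame conditions fails with probability at most
\[
\exp\big(-(m_0-\bar B)/(128\bar B^5)\big)=e^{-\Omega(m^{3/4})}.
\]
For the remaining condition, Gaussian integration and the inequality $\log(1+x)\ge x/2$ on $[0,2]$ give
\[
\E\,e^{-\frac{m_0}2\|t_v-\hat y\|^2}\le\det(\mathrm{Id}+\Sigma)^{-1/2}\le e^{-m_0/8}.
\]
By Markov's inequality, $\|t_v-\hat y\|\le1/4$ has probability at most $e^{-3m_0/32}$. A union bound over at most $e^{\sqrt m}+1$ points proves the claim.

When all these points are safe, the real and simulated runs coincide, and $H_{\rm root}(\hat u)=0$ at the output.
\end{proof}

\subsection{Completion of the proof}
For a small constant $c_0>0$, put $\Psi(u)=(u,c_0h(u))$ and
\[
\M=\Psi(\R^m),\qquad f_i(u,t)=c_0g(u)+t,\qquad\Ret(\Psi(u),\D\Psi(u)e)=\Psi(u+e),\qquad X^0=0 .
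\]
Since $h$ vanishes near $0$, we have $X^0\in\M$, and the tangent space at $X^0$ carries no information. An IFO-call can be answered by one evaluation of $(g,\nabla g)$. An RO-call, together with the tangent space at the returned point, can be answered by one evaluation of $(h,\nabla h)$. So can a first-order query to the defining function $t-c_0h(u)$.

We check the assumptions on $\mathcal E$. For small $c_0$, Lemma \ref{lem:reg} and the properties of $W$ give Assumption \ref{as:f} with $L=\Delta=1$ and $C=2$. They also give the retraction bound with $L_2=1$.

For $X=\Psi(u_0)$, let $\Theta(u)=P_X(\Psi(u)-X)$. The derivative $\D\Theta$ is everywhere within $O(c_0)$ of $\D\Psi(u_0):\R^m\to\T_X$, whose singular values are $1+O(c_0)$. So $\Theta$ is a diffeomorphism from $\R^m$ onto $\T_X$. The derivatives of $\Psi$ and $\Theta$ of orders $2,\dots,p+1$ are $O(c_0)$. By the chain rule, $\psi_X=\Psi\circ\Theta^{-1}$ satisfies Assumption \ref{as:M} with $\rho=1$ and $\kappa=2$ when $c_0$ is small.

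Now take $\delta=4\sqrt\epsilon/(c_0\theta^2)$. Then \eqref{range} holds for small $\epsilon$. By \eqref{lambda} and \eqref{scales}, $m_0V/(11(m+1))>c\,Q_p(m,\epsilon)$ for a small constant $c$. Since $c_0\nabla(g+h)(u)=\D\Psi(u)^*\grad f(\Psi(u))$ and $\|\D\Psi\|\le2$, Lemmas \ref{lem:stat} and \ref{lem:info} show the following. With probability $1-o(1)$, the event $\mathcal E$ holds and the output $X$, if it lies on $\M$, satisfies
\[
\|\grad f(X)\|>\tfrac12c_0\theta^2\delta=2\sqrt\epsilon .
\]
By averaging, there is one instance in $\mathcal E$ on which this happens with probability at least $1/2$ over the method's own randomness. On that instance the output is not a stochastic $\epsilon$-stationary point. \qed

\end{document}
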